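# Null Controllability of Heat Equations with Finite-Rank Delay and Memory: A Cone Condition and the Generic Minimal Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the heat equation on a bounded smooth domain of $\mathbb R^n$, $n\ge2$, with a finite-rank delay operator. The operator reads the state on a compact set $S$ and acts, a time $h$ later, on a compact set $D$ at distance $\ell$ from $S$. Without memory, we prove that every such system with $\ell>0$ can be brought to rest from any fixed open region not contained in $S$, provided $S$ does not disconnect the domain.

We then allow moving regions and exponential-polynomial memory. Let the domain be convex, let $S$ and $D$ be closures of open sets, and let $L(t)$ be the distance from the nonempty control region to $S$. For almost every delay operator, rest can be reached if each residue class modulo $h$ contains a time with $L(t)<\ell\lceil t/h\rceil$ and, when memory is present, the region covers the closed domain. For continuous $L$, the non-strict form of the condition on $L$ is necessary. For these operators, without memory, the minimal time from a fixed region at distance $L$ is $h\lceil L/\ell\rceil$ when $L/\ell$ is not an integer, and is infinite when $\ell=0<L$.

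## 1. Introduction

The heat equation on a bounded smooth domain can be steered to zero from any open subset and in any positive time [12, 20]. Terms that depend on the past of the solution change this picture. With a memory term, null controllability from a fixed proper subregion generally fails [13]. For suitable kernels it is recovered by moving the control across the whole domain [7, 8]. Conditions of covering type are studied in [18, 23].

Less is known about delays. In [3], the value $y(T)=0$ is reached when the delay coefficient decays fast enough outside the control region as $t\to T$. A zero terminal value does not in general stop a delayed system, because its recent history keeps acting as a source. Moreover, a term $ay(t-h)$ makes singularities return with period $h$, each time with only two more derivatives [22].

Jha and George [17] combined both effects in the system

$$
\begin{cases}
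y_t+Ay=A_1y(t-h)+\displaystyle\int_0^tM(t-r)y(r)\,dr+1_{\mathcal O}u,&t>0,\\
y(0)=y_0,\qquad y=\phi\ \text{ on }(-h,0).
\end{cases}\tag{1.1}
$$

Here $\Theta\subset\mathbb R^n$ is a bounded smooth domain, and we take $n\ge2$. The operator $A=-\Delta$ acts in $H=L^2(\Theta)$ with domain $V=H^2\cap H_0^1$, and $A_1\in\mathcal L(H)$. The set $\mathcal O\subset(0,T)\times\Theta$ is open, with slices $\omega(t)$. The kernel $M$, and a second kernel $\widetilde M$, are real exponential polynomials, possibly zero. System (1.1) has a unique mild solution in $C([0,\infty);H)$, of at most exponential growth.

**Definition 1.1.** Let $T>h$. System (1.1) is *controllable to rest in time $T$* if, for every $(y_0,\phi)\in H\times L^2(-h,0;H)$, some $u\in L^2(\mathcal O)$ gives

$$
y(T)=0,\qquad A_1y=0\ \text{ a.e. on }(T-h,T),\qquad \int_0^T\widetilde M(T-r)y(r)\,dr=0,\tag{1.2}
$$

and also $y(t)=0$ for all $t\ge T$.

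Conditions (1.2) are the delay and memory-type null controllability of [17]. The controllability theorem there allows any bounded $A_1$, but it is conditional on three hypotheses about the adjoint system. Together these would bound the $L^2$ norm of the adjoint terminal datum by the observation, which parabolic smoothing excludes. The question of which $A_1$ and $\mathcal O$ allow (1.2) is therefore not settled by [17].

We address this question for operators that describe a delayed feedback loop with finitely many sensors and actuators:

$$
A_1=\mathcal B\mathcal C,\qquad \mathcal Cy=\Big(\int_\Theta c_iy\Big)_{i\le m},\qquad \mathcal B\xi=\sum_{i\le m}\xi_ib_i .\tag{1.3}
$$

The real functions $c_i,b_i\in H$ are supported in compact sets $S,D\subset\Theta$, respectively. Put

$$
\ell=\operatorname{dist}(S,D),\qquad L(t)=\operatorname{dist}(\omega(t),S).
$$

The mechanism is the following. Diffusion over a distance $d$ damps the time frequency $\tau$ by the factor $e^{-d\sqrt{|\tau|/2}}$. After $k$ passages through the loop, a signal has been damped over the distance $k\ell$. A control at distance $L$ from the sensors can cancel it once $k\ell>L$. The delay thus creates an effective speed $\ell/h$ in a parabolic problem.

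The link between distance and Gevrey regularity is known from output tracking for the undelayed heat equation [4, 19], with sharp results in one dimension [10]. Positive minimal times caused by spectral condensation, or by the travel time of a hyperbolic component, appear in [2, 6, 21]. The use of Bézout identities to control delay systems goes back to work such as [24].

**Main contributions.** Throughout, $A_1$ has the form (1.3).

*(i)* Suppose that $M=\widetilde M=0$, $\ell>0$ and $\Theta\setminus S$ is connected. Then every such system is controllable to rest from any fixed open $\omega\not\subset S$. A time $Nh$ suffices, where $N$ depends only on the geometry and on $m$ (Theorem 3.1). Neither $\ell>0$ nor finite rank can be dropped.

*(ii)* For moving regions we introduce the *cone condition*: the set $\{t\in(0,T):L(t)<\ell\lceil t/h\rceil\}$ meets every residue class modulo $h$. For regular sensors (Definition 4.2), it gives controllability to rest if the region is never empty and, when memory is present, covers $\overline\Theta$ (Theorem 4.8). For nondegenerate $A_1$, its closed version is necessary (Theorem 4.9).

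*(iii)* If $\Theta$ is convex and $S,D$ are closures of open sets, then regularity and nondegeneracy hold for almost every choice of the $b_i,c_i$, in every rank. They also hold for explicit operators (Proposition 4.5).

*(iv)* For these operators and without memory, the minimal time from a fixed region at distance $L$ from $S$ is $h\lceil L/\ell\rceil$, provided $\ell>0$ and $L/\ell\notin\mathbb Z$ (Corollary 5.1).

**Organization.** Section 2 sets up the frequency-domain tools. Section 3 treats fixed controls, and Section 4 treats moving controls and memory. Section 5 contains the minimal time and examples, and Section 6 concludes.

## 2. The Laplace Transform and the Abstract Framework

We use complex scalars. Since the coefficients are real, real controls are obtained by taking real parts. We write $\langle f,g\rangle=\int_\Theta fg$, and $\top$ denotes transposition. Functions on subsets are extended by zero. Set

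$$
\hat f(s)=\int e^{-st}f(t)\,dt,\qquad \rho(s)=\operatorname{Re}\sqrt s,\qquad R(s)=(s+A)^{-1}.
$$

An estimate holds *in sectors* if, for each $\alpha<\pi$, it holds for $|\arg s|\le\alpha$ and $|s|$ large, with constants depending on $\alpha$. In sectors, $\rho(s)$ is comparable to $\sqrt{|s|}$. On a vertical line, $\rho(\sigma+i\tau)=\sqrt{|\tau|/2}+O(1)$.

As in [9], the formula $R(s)=s^{-1/2}\int_0^\infty e^{-r\sqrt s}\cos(r\sqrt A)\,dr$ and the finite speed of waves give, in sectors,

$$
\|R(s)\|_{H\to V}\le C,\qquad \|1_{K'}R(s)1_K\|_{H\to H}\le C|s|^{-1}e^{-\operatorname{dist}(K,K')\rho(s)}.\tag{2.1}
$$

### 2.1. Gevrey spaces and time symbols

Let $X$ be a Hilbert space and $r\ge0$. Let $G_r(X)$ consist of the compactly supported $f\in L^2(\mathbb R;X)$ with $e^{r\sqrt{|\tau|/2}}\hat f(i\tau)\in L^2$. Put $G_\infty=\bigcap_rG_r$. This space is invariant under $\partial_t$.

All cutoffs in time are Gevrey functions of order $3/2$. A cutoff supported in $[-\delta,\delta]$ satisfies

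$$
|\hat\eta(s)|\le Ce^{\delta|\operatorname{Re}s|-|s|^{2/3}/C}.\tag{2.2}
$$

Since $\sqrt{|\tau|}$ is subadditive, multiplication by a compactly supported cutoff preserves the weighted $L^2$ condition. We write $G_r^{\rm loc}$ for the corresponding local space. It contains the real analytic functions and is stable under multiplication by $e^{\sigma t}$.

**Lemma 2.1.** *Let $f\in G_r(X)$ be supported in $[a,a']$, and let $F$ be a holomorphic operator function. Denote by $F^\pm f$ the inverse Laplace transform of $F\hat f$ along $\operatorname{Re}s=\pm\sigma$.*

*(a) Suppose $\|F(s)\|\le Ce^{r'\rho(s)}$ for $|\arg s|\le2\pi/3$ and $|s|$ large, where $r'\le r$ may be negative. For large $\sigma$, the function $F^+f$ lies in $G^{\rm loc}_{r-r'}$, vanishes for $t<a$, and is analytic for $t>a'$. If $F$ is bounded, the last two properties also hold for a Dirac mass $f$.*

*(b) Suppose $\|F(s)\|\le Ce^{\varepsilon|\operatorname{Re}s|+C\sqrt{|s|}}$ for all $|s|\ge\sigma$, and $f\in G_\infty$. Then $F^\pm f\in G_\infty^{\rm loc}$. Moreover, $F^+f=0$ for $t<a-\varepsilon$, $F^-f=0$ for $t>a'+\varepsilon$, and*

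$$
F^+f-F^-f=\frac1{2\pi i}\oint_{|s|=\sigma}e^{st}F(s)\hat f(s)\,ds .
$$

*Proof.* The regularity statements follow from the bounds on the lines of integration. For the others, convolve $f$ with a nonnegative cutoff of integral one supported in $[-\delta,\delta]$. By (2.2), contours can then be moved.

Sending the lines to $\operatorname{Re}s=\pm\infty$ gives the support properties up to $\delta$, and Cauchy's theorem gives the last identity. In (a), for $t>a'+\delta$, the line can be bent into the rays $\sigma+e^{\pm2\pi i/3}\mathbb R_+$. Now let $\delta\to0$. On the rays, $e^{st}\hat f(s)$ decays exponentially in $|s|$ for complex $t$ near any point of $(a',\infty)$. This proves analyticity. ∎

### 2.2. Holomorphic right inverses

A *weight* is a function $p(s)=\alpha|\operatorname{Re}s|+\beta\sqrt{|s|}$ with $\alpha\ge0$ and $\beta>0$. It is subharmonic, it has bounded oscillation on discs of radius 2, and $e^{-p}$ is integrable. For an open set $\Omega\subset\mathbb C$, let $\Omega'$ be the set of points at distance more than 2 from its complement.

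The next lemma is a version of Hörmander's corona theorem [14], combined with the reduction to minors of [11]. We prove it because we need Hilbert-valued data and the size of the exponent.

**Lemma 2.2.** *Let $X$ be a separable Hilbert space, and let $F:\Omega\to\mathcal L(X,\mathbb C^m)$ be holomorphic with*

$$
\|F(s)\|\le Ce^{p(s)},\qquad |\xi|\le Ce^{p(s)}\|F(s)^\top\xi\|\quad(\xi\in\mathbb C^m).
$$

*Then $F$ has a holomorphic right inverse on $\Omega'$ of norm $O(e^{7mp})$.*

The second hypothesis says exactly that each $F(s)$ has a right inverse of norm at most $Ce^{p(s)}$.

*Proof.* Identify $X$ with $l^2(\mathbb N)$. First let $m=1$, so that $F(s)x=f(s)\cdot x$. Put

$$
\varphi=\bar f/|f|^2,\qquad W_{jk}=\varphi_j\bar\partial\varphi_k .
$$

On the set of points at distance more than 1 from $\mathbb C\setminus\Omega$, Cauchy's estimate bounds the Hilbert–Schmidt norm of $W$ by $Ce^{4p}$.

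By [15, Theorem 4.4.2], on any open subset of $\mathbb C$ the equation $\bar\partial Z_{jk}=W_{jk}$ has a solution with

$$
\int|Z_{jk}|^2e^{-9p}(1+|s|^2)^{-2}\le\int|W_{jk}|^2e^{-9p}.
$$

Set $g=\varphi+(Z-Z^\top)f$. Then $f\cdot g=1$. Since $f\cdot\varphi=1$ and $f\cdot\bar\partial\varphi=0$, we also have $\bar\partial g=0$. Summing over $j,k$ gives $\int|g|^2e^{-12p}<\infty$. The mean value inequality then gives $|g|\le Ce^{6p}$ on $\Omega'$.

For general $m$, apply this to the exterior product $f=f_1\wedge\dots\wedge f_m$ of the rows of $F$. Its norm is the product of the singular values of $F$, so the weight $mp$ applies. Define $g_j$ by

$$
x\cdot g_j=(f_1\wedge\dots\wedge f_{j-1}\wedge x\wedge f_{j+1}\wedge\dots\wedge f_m)\cdot g .
$$

Then $f_i\cdot g_j=\delta_{ij}$ and $|g_j|\le Ce^{7mp}$. ∎

**Lemma 2.3.** *Let $F_1,\dots,F_{4m}$ be holomorphic $m\times m$ matrices on $\Omega$, of norm $O(e^p)$. For almost every $\theta\in\mathbb R^{4m}$,*

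$$
\min_k\|(F_k(s)+\theta_kI)^{-1}\|\le C_\theta e^{3mp(s)}\qquad(s\in\Omega').
$$

*Proof.* Let $d_k=\det(F_k+\theta_kI)$ and $d=(d_k)_k$. Each $d_k$ is a monic polynomial of degree $m$ in $\theta_k$. By Hölder's inequality, $|d_k|^{-3/(4m)}$ is locally integrable in $\theta_k$, uniformly in $s$. Since $|d|^{-3}\le\prod_k|d_k|^{-3/(4m)}$, Fubini's theorem gives

$$
\int_\Omega|d|^{-3}e^{-p}<\infty\qquad\text{for almost every }\theta .
$$

Fix such a $\theta$. Then $d$ has no zeros. Let $s_0\in\Omega'$. On the unit disc around $s_0$ we have $|d|+|d'|\le B:=Ce^{mp(s_0)}$. Hence $|d|\le2|d(s_0)|$ on the disc of radius $|d(s_0)|/B$. Integrating over that disc gives $|d(s_0)|^{-1}\le CB^2e^{p(s_0)}$. Cramer's rule finishes the proof. ∎

### 2.3. The stationary output problem

Fix a ball $\omega\Subset\Theta$ and consider

$$
(s+A)v=f,\qquad \mathcal Cv=\xi,\qquad (v,f)\in V\times L^2(\omega).\tag{2.3}
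$$

Fix $\varepsilon>0$. By [12, 20], every $v\in H$ is steered to zero at time $\varepsilon$, for the heat equation, by an $L^2$ control on $\omega$ that is a bounded linear function of $v$. We choose the control to vanish before $\varepsilon/2$ and to depend only on $e^{-\varepsilon A/2}v$.

Let $\mathcal Y(s)v$ and $\mathcal U(s)v$ be the Laplace transforms of the state and the control. These operators are entire, $\mathcal U(s)$ is compact, and

$$
(s+A)\mathcal Y=I+\mathcal U,\qquad \|\mathcal Y\|_{H\to V}+\|\mathcal U\|\le C(1+|s|)e^{\varepsilon|\operatorname{Re}s|}.\tag{2.4}
$$

For $(v,f)\in V\times L^2(\omega)$, put $g=(s+A)v-f$ and define

$$
\Pi(s)(v,f)=(v-\mathcal Yg,\ f-\mathcal Ug),\qquad \Lambda(s)(v,f)=\mathcal C(v-\mathcal Yg).
$$

Then $\Pi(s)$ is a projection onto the solutions of the first equation in (2.3). A solution of (2.3) satisfies $\Lambda(v,f)=\xi$. Conversely, if $\Lambda x=\xi$, then $\Pi x$ solves (2.3).

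For $\xi\in\mathbb C^m$ put $v_\xi=\mathcal Y(s)^\top(\xi\cdot c)\in H$ and $\mu=\|\Lambda(s)^\top\xi\|$. The definition of $\Lambda$ gives

$$
\|v_\xi\|_{L^2(\omega)}\le\mu,\qquad |\langle\xi\cdot c,\psi\rangle-\langle v_\xi,(s-\Delta)\psi\rangle|\le\mu\|\psi\|_V\quad(\psi\in V).\tag{2.5}
$$

**Lemma 2.4.** *Let $\omega$ and a compact set $K$ lie in one component $\Theta'$ of $\Theta\setminus S$. There are $\vartheta\in(0,1)$ and $\kappa\ge1$, depending only on $\Theta',\omega,K$, such that*

$$
\|v_\xi\|_{L^2(K)}\le Ce^{\varepsilon|\operatorname{Re}s|+\kappa\sqrt{|s|}}\mu^\vartheta|\xi|^{1-\vartheta}\qquad(s\in\mathbb C).
$$

*Proof.* Let $\mathbf v=e^{i\sqrt s\,x_{n+1}}v_\xi(x)$ on $\Theta'\times(-1,1)$. By (2.5), $\|\Delta\mathbf v\|_{H^{-2}}\le Ce^{\sqrt{|s|}}\mu$.

Take a test function $\chi$ equal to one on a connected open set that contains $K\times[-\frac12,\frac12]$ and meets $\omega\times(-1,1)$. The Newtonian potential $\mathbf v_1$ of $\chi\Delta\mathbf v$ has local $L^2$ norm at most $Ce^{\sqrt{|s|}}\mu$. The difference $\mathbf v-\mathbf v_1$ is harmonic on that set.

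By the three-ball inequality (see [1]), the norm of a harmonic function on a compact subset is at most $C$ times its norm on a given ball to a power $\vartheta$, times its global norm to the power $1-\vartheta$. Therefore

$$
\|v_\xi\|_{L^2(K)}\le Ce^{2\sqrt{|s|}}\mu^\vartheta(\mu+\|v_\xi\|)^{1-\vartheta}.
$$

Finally, $\mu+\|v_\xi\|\le C(1+|s|)^2e^{\varepsilon|\operatorname{Re}s|}|\xi|$ by (2.4). ∎

## 3. Null Controllability with Finite-Rank Delay Using Fixed Controls

**Theorem 3.1.** *Let $M=\widetilde M=0$ and $\ell>0$, and let $\omega\subset\Theta$ be open. Assume that $D$ and some point of $\omega$ lie in one component of $\Theta\setminus S$. There is $N=N(\Theta,\omega,S,D,m)$ with the following property. For every $h>0$ and every operator (1.3), system (1.1) is controllable to rest from $(0,T)\times\omega$ whenever $T\ge Nh$.*

*Proof.* Shrink $\omega$ to a ball in that component, and take $\varepsilon=h$ in Section 2.3.

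**Step 1: A Bézout identity.** For $\zeta\in\mathbb C^m$ and $x\in V\times L^2(\omega)$, put

$$
F(s)(\zeta,x)=\zeta-e^{-sh}\mathcal C\mathcal Y\mathcal B\zeta-\Lambda x .
$$

Then $F^\top\xi=(\xi-e^{-sh}\mathcal B^\top v_\xi,\,-\Lambda^\top\xi)$. Lemma 2.4 with $K=D$ gives

$$
|\xi|\le\|F^\top\xi\|+Ce^{2h|\operatorname{Re}s|+\kappa\sqrt{|s|}}\|F^\top\xi\|^\vartheta|\xi|^{1-\vartheta}.
$$

Thus Lemma 2.2 applies on $\mathbb C$ with $p=\vartheta^{-1}(2h|\operatorname{Re}s|+\kappa\sqrt{|s|})$.

Given $f\in H$, use the resulting entire right inverse to solve $F(\zeta,x)=\mathcal C\mathcal Yf$, and set

$$
(\mathbf Yf,\mathbf Uf)=(\mathcal Y,\mathcal U)(f+e^{-sh}\mathcal B\zeta)+\Pi x .
$$

Then $\mathcal C\mathbf Yf=\zeta$. We obtain entire operators with

$$
(s+A-e^{-sh}A_1)\mathbf Y=I+\mathbf U,\qquad \|\mathbf Y\|+\|\mathbf U\|\le Ce^{N_1h|\operatorname{Re}s|+N_2\sqrt{|s|}}.\tag{3.1}
$$

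Here $\mathbf U$ takes values in $L^2(\omega)$, and $N_1,N_2$ depend only on the geometry and $m$.

**Step 2: Smoothing by the loop.** Write $\mathcal Ly=y_t+Ay-A_1y(\cdot-h)$. Subtract $\eta_0(t)e^{-tA}y_0$ from the solution, where the cutoff $\eta_0$ equals one near $0$ and vanishes after $h$. This reduces the problem to $\mathcal Ly=f_0+u$ with zero past, where $f_0\in G_0(H)$ is supported in $[0,2h]$.

The uncontrolled solution is the locally finite sum

$$
y^0=\sum_{j\ge0}\big([(RA_1)^jR]^+f_0\big)(\cdot-jh).
$$

By (2.1) and Lemma 2.1(a), the $j$th term is analytic for $t>(j+2)h$. For $j\ge1$, it also lies in $G^{\rm loc}_{(j-1)\ell}$. Hence $y^0$ is locally in $G_{k\ell}$ on $((k+2)h,\infty)$.

**Step 3: Construction of the control.** Choose $k$ with $k\ell\ge\sqrt2N_2$, and put $t_1=(k+4+N_1)h$. Let $\eta$ be a cutoff equal to one before $t_1$ and to zero after $t_1+h$. Then $\mathcal L(\eta y^0)=f_0+f$, where

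$$
f=\eta'y^0+(\eta-\eta(\cdot-h))A_1y^0(\cdot-h)
$$

belongs to $G_{k\ell}(H)$ and is supported in $[t_1,t_1+2h]$.

The functions $\mathbf Y\hat f$ and $\mathbf U\hat f$ are square integrable on $i\mathbb R$. By (3.1) and the Paley–Wiener theorem, they are the transforms of $L^2$ functions $y_f,u_f$ supported in $[t_1-N_1h,\ t_1+(N_1+2)h]$. These satisfy $\mathcal Ly_f=f+u_f$.

The control $-u_f$ therefore produces the state $\eta y^0-y_f$, which vanishes after $t_1+(N_1+2)h$. We may take $N=k+2N_1+7$. ∎

## 4. Null Controllability with Delay and Memory Using Moving Controls

### 4.1. Geometric assumption and regular sensors

**Assumption 4.1.**

- **(G1)** $\omega(t)\neq\emptyset$ for $0<t<T$.
- **(G2)** Either $M=\widetilde M=0$, or every point of $\overline\Theta$ lies in an open ball $B$ such that $I\times(B\cap\Theta)\subset\mathcal O$ for some nonempty open interval $I$.
- **(G3)** The set $\{t\in(0,T):L(t)<\ell\lceil t/h\rceil\}$ meets every residue class modulo $h$.

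**Definition 4.2.** The sensors $c=(c_i)$ are *regular on $S$* if the following holds for every ball $\omega\Subset\Theta$ and every $\varepsilon>0$. For $|\xi|\le1$, problem (2.3) has

- **(R1)** for all $s\in\mathbb C$, a solution with $\|v\|_V+\|f\|\le Ce^{\varepsilon|\operatorname{Re}s|+C\sqrt{|s|}}$;
- **(R2)** in sectors, a solution with $\|f\|\le Ce^{\operatorname{dist}(\omega,S)\rho(s)+\varepsilon\sqrt{|s|}}$.

The operator $A_1$ is *nondegenerate* if

$$
\limsup_{s\to+\infty}\ s^{-1/2}\log|\operatorname{tr}(A_1R(s))|=-\ell .
$$

By (2.1), this upper limit never exceeds $-\ell$. Neither property involves $h$, $T$, $\mathcal O$ or the kernels.

**Lemma 4.3.** *Suppose (R1) and (R2) hold for a given pair $(\omega,\varepsilon)$. After replacing $\varepsilon$ by $8m\varepsilon$, the solutions can be chosen linear in $\xi$ and holomorphic in $s$. They are entire in case (R1). In case (R2) they are defined for large $|s|$ in any prescribed sector.*

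*Proof.* For (R1), apply Lemma 2.2 to $\Lambda$ and compose with $\Pi$. For (R2), apply it in a slightly larger sector, with $p=\varepsilon\sqrt{|s|}$, to $e^{\operatorname{dist}(\omega,S)\sqrt s}\,\mathcal CR(s)1_\omega$. This function is bounded by (2.1). ∎

### 4.2. Verification in convex domains

In this subsection $\Theta$ is convex. The kernel $\Gamma_s$ of $(s-\Delta)^{-1}$ on $\mathbb R^n$ is given by a Bessel function. In sectors it satisfies

$$
\Gamma_s(x)=\gamma_ns^{(n-3)/4}|x|^{-(n-1)/2}e^{-\sqrt s|x|}\big(1+O(|s|^{-1/2})\big),\qquad\gamma_n>0,\tag{4.1}
$$

and $\nabla\Gamma_s(x)=O(|s|^ne^{-|x|\rho(s)})$, locally uniformly in $x\ne0$.

For compact $K,K'\subset\Theta$, let

$$
d^*=\min_{z\in\partial\Theta}\big(\operatorname{dist}(z,K)+\operatorname{dist}(z,K')\big).
$$

Convexity gives $d^*>\operatorname{dist}(K,K')$. For every $d<d^*$ we have, in sectors,

$$
\|1_{K'}(R(s)-\Gamma_s*)1_K\|\le Ce^{-d\rho(s)}.\tag{4.2}
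$$

To see this, let $f$ be supported in $K$ and put $v=\Gamma_s*f$. Let $\chi\in C_c^\infty(\Theta)$ equal one outside a $\delta$-neighbourhood of $\partial\Theta$. Then $R(s)f-\chi v=R(s)[\Delta,\chi]v$. Split $[\Delta,\chi]v$ into finitely many pieces of diameter at most $\delta$. Applying (4.1) and (2.1) to each piece gives the bound $C|s|^ne^{-(d^*-4\delta)\rho}\|f\|$ on $K'$.

**Lemma 4.4.** *Let $E_1,\dots,E_q\subset\Theta$ be disjoint closed solid ellipsoids, none of which is a ball, and take the sensors $1_{E_i}$. Let $\omega\Subset\Theta$ be a ball and $x_0\in\omega\setminus\bigcup E_i$. For every $\varepsilon>0$, (R1) holds, and (R2) holds with $\max_i\operatorname{dist}(x_0,E_i)$ in place of $\operatorname{dist}(\omega,S)$.*

*Proof.* Shrink $\omega$ around $x_0$ so that it misses the ellipsoids. The set $\Theta\setminus\bigcup E_i$ is connected.

**Step 1: (R1).** Write $E_i=\{\bar x+Bx:|x|\le1\}$ with $B$ symmetric and positive. Choose orthonormal eigenvectors $e_1,e_2$ of $B$ with eigenvalues $a_1>a_2$, and put

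$$
\zeta=\sqrt{s/(a_1^2-a_2^2)}\;\big(\sqrt{-1}\,a_2e_1+a_1e_2\big).
$$

Then $\zeta\cdot\zeta=s$ and $B\zeta\cdot B\zeta=0$. Thus $x\mapsto e^{\zeta\cdot Bx}$ is harmonic, and the mean value property gives $\int_{E_i}e^{\zeta\cdot(x-\bar x)}dx=|E_i|$.

Use $\psi=\chi e^{\zeta\cdot(x-\bar x)}$ in (2.5), where $\chi\in C_c^\infty(\Theta)$ equals one near $E_i$ and zero near the other ellipsoids. Since $(s-\Delta)\psi$ is supported in $K=\operatorname{supp}\nabla\chi$,

$$
|\xi_i|\le Ce^{C\sqrt{|s|}}\big(\mu+\|v_\xi\|_{L^2(K)}\big).
$$

Lemma 2.4 now gives $|\xi|\le Ce^{\varepsilon|\operatorname{Re}s|/\vartheta+C\sqrt{|s|}}\|\Lambda^\top\xi\|$. Since $\vartheta$ does not depend on $\varepsilon$, (R1) follows.

**Step 2: (R2).** Let $d_i(x)=\operatorname{dist}(x,E_i)$. A solution of $(s-\Delta)v=0$ in a fixed ball satisfies the interior estimate $|v(\text{centre})|\le C|s|^n\|v\|_{L^2}$ for $|s|\ge1$. By this and (4.2), for $x\in\omega$ the difference $(R(s)1_{E_i}-\Gamma_s*1_{E_i})(x)$ is exponentially smaller than $e^{-d_i(x)\rho}$.

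The function $|\cdot-x|$ has a unique minimum point on $E_i$. There its normal derivative is nonzero and its tangential Hessian is positive definite. Laplace's method and (4.1) therefore give, in sectors,

$$
(R(s)1_{E_i})(x)=(\beta_i(x)+o(1))\,s^{-1}e^{-d_i(x)\sqrt s},\qquad\beta_i(x)>0.
$$

For $i\neq i'$, the function $d_i-d_{i'}$ is real analytic on the connected set $\mathbb R^n\setminus(E_i\cup E_{i'})$ and takes both signs. So it is constant on no open set. We can thus choose $x_1,\dots,x_q\in\omega$ within $\delta$ of $x_0$ such that the sums $\sum_jd_{\pi(j)}(x_j)$ are distinct for distinct permutations $\pi$.

The determinant of the matrix $\big((R(s)1_{E_i})(x_j)\big)_{i,j}$ then has a single dominant term. Cramer's rule and the interior estimate give

$$
|\xi|\le C|s|^{n+1}e^{(\max_id_i(x_0)+2q\delta)\rho}\,\Big\|R(s)\sum_i\xi_i1_{E_i}\Big\|_{L^2(\omega)} .
$$

For small $\delta$, this is the transposed form of the required estimate. ∎

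Call a subset of a separable real Hilbert space *negligible* if it lies in a countable union of Borel sets, each of which is Lebesgue null in every translate of some finite-dimensional subspace. Such a set is shy in the sense of [16], and its complement is dense. "Almost every" refers to this notion.

**Proposition 4.5.** *Let $\Theta$ be convex.*

*(a) If $S$ is an ellipsoid other than a ball, the single sensor $1_S$ is regular on $S$.*

*(b) If $m=1$ and $b_1,c_1\ge0$ are nonzero, with supports $D$ and $S$, then $A_1$ is nondegenerate.*

*(c) Let $S$ and $D$ be closures of nonempty open sets. For almost every $(b,c)\in L^2(D)^m\times L^2(S)^m$, the sensors are regular on $S$ and $A_1$ is nondegenerate.*

*Proof.* (a) If $\omega\not\subset S$, use Lemma 4.4. If $\omega\subset S$, take $v=\xi\psi$ and $f=(s+A)v$, where $\psi\in C_c^\infty(\omega)$ has integral one.

(b) For $s>0$ the kernel $\Gamma_s$ is positive and radially decreasing. So (4.1) gives $\langle\Gamma_s*b_1,c_1\rangle\ge e^{-(\ell+\varepsilon)\sqrt s}$ for every $\varepsilon>0$ and large $s$. Now apply (4.2).

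(c) For regularity it suffices to consider countably many $\omega$, $\varepsilon$ and sectors. For fixed constants, the set of $c$ satisfying (R1), or (R2) in a given sector, is closed by weak compactness. Hence all the sets involved are Borel.

Fix $\omega$ and $\varepsilon$. Choose $x_0\in\omega$ and disjoint nonspherical ellipsoids $E_{k,i}\subset S\setminus\{x_0\}$, for $k\le4m$ and $i\le m$, all within $\operatorname{dist}(\omega,S)+\varepsilon$ of $x_0$. By Lemma 4.4, their indicators satisfy (R1) and (R2) for $(\omega,2\varepsilon)$.

In each of the two cases, Lemma 4.3 gives holomorphic $\mathcal Z_k(s):\mathbb C^m\to V$ with

$$
(s+A)\mathcal Z_k\xi\in L^2(\omega),\qquad \langle\mathcal Z_k\xi,1_{E_{k',i}}\rangle=\delta_{kk'}\xi_i .
$$

They obey the corresponding bound with $\varepsilon_1=64m^2\varepsilon$.

Given any $c$, put $c_i^\theta=c_i+\sum_k\theta_k1_{E_{k,i}}$. The perturbed sensor map satisfies

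$$
\mathcal C^\theta\mathcal Z_k=\mathcal C\mathcal Z_k+\theta_kI .
$$

We have $\mathcal C\mathcal Z_k=O(e^p)$. In case (R1), the weight is $p=\varepsilon_1|\operatorname{Re}s|+C\sqrt{|s|}$. In case (R2), it is $p=\varepsilon_1\sqrt{|s|}$, because (2.1) cancels the factor $e^{\operatorname{dist}(\omega,S)\rho}$.

For each $s$, take $v=\mathcal Z_k(\mathcal C^\theta\mathcal Z_k)^{-1}\xi$ with the best $k$. By Lemma 2.3, for almost every $\theta$ the sensors $c^\theta$ satisfy (R1) and (R2) for $(\omega,(3m+1)\varepsilon_1)$. Since $\varepsilon$ is arbitrary, almost every $c$ is regular.

If $A_1$ is degenerate, then $\operatorname{tr}(A_1R(s))=O(e^{-(\ell+1/j)\sqrt s})$ for some $j$. For each $j$ this defines a Borel set. Let $\beta,\gamma$ be indicators of balls in $D$ and $S$ at distance less than $\ell+1/j$. Along the line $(b_1+\theta\beta,\ c_1+\theta\gamma)$, the trace is quadratic in $\theta$ with leading coefficient $\langle R(s)\beta,\gamma\rangle$. By (b), this coefficient is not $O(e^{-(\ell+1/j)\sqrt s})$. So the line meets the set in at most two points. ∎

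### 4.3. Compactness and elimination of smooth sources

Convexity is no longer assumed. Let $Q$ be a monic common denominator of the Laplace transforms of $M$ and $\widetilde M$, with $Q=1$ if both vanish. Write $\hat M=P/Q$, and set

$$
\nu(s)=s-\hat M(s),\qquad \mathcal F=Q(\partial_t)(\partial_t+A)-P(\partial_t).
$$

The symbol of $\mathcal F$ is $Q(s)(\nu(s)+A)$. Since $\nu(s)=s+O(1/|s|)$, substituting $\nu(s)$ for $s$ preserves all our bounds for large $|s|$.

Let $\mathcal G$ be the space of $f\in G_\infty(H)$ supported in $(0,T)$. Let $\mathcal N\subset\mathcal G$ consist of the functions $\mathcal Fw-u$ such that:

- $w\in G_\infty(V)$ is supported in $(0,T)$, and $\mathcal Cw=0$;
- $u$ is a finite sum of elements of $\mathcal G$, each vanishing outside a set $I\times\Theta'\subset\mathcal O$ with $I$ an interval.

The space $\mathcal N$ is invariant under $\partial_t$. We write $f\sim g$ when $f-g\in\mathcal N$.

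**Proposition 4.6.** *If the sensors are regular and (G1), (G2) hold, then $\mathcal N=\mathcal G$.*

*Proof.* **Step 1: Symbols with zero output.** For a ball $\omega$, let $(\mathcal Z(s)\xi,\mathcal V(s)\xi)$ be an entire solution of (2.3) given by Lemma 4.3. Put $\mathcal Y^\sharp=\mathcal Y-\mathcal Z\mathcal C\mathcal Y$ and $\mathcal U^\sharp=\mathcal U-\mathcal V\mathcal C\mathcal Y$. Then

$$
(s+A)\mathcal Y^\sharp=I+\mathcal U^\sharp,\qquad \mathcal C\mathcal Y^\sharp=0 .\tag{4.3}
$$

Both are compact as operators on $H$. As maps into $V$ and $L^2(\omega)$, they are $O(e^{\varepsilon|\operatorname{Re}s|+C\sqrt{|s|}})$, where $\varepsilon>0$ can be prescribed.

**Step 2: Moving a source in time.** Call an open interval $I$ *good* if $I\times\omega\subset\mathcal O$ for some ball $\omega$. By (G1), good intervals cover $(0,T)$. A *step* is a cutoff $\eta$ that rises from $0$ to $1$ on a compact interval $K_\eta$ inside a good interval.

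Fix $\sigma$ larger than the moduli of the roots of $Q$, and let $\mathcal X=C(\{|s|=\sigma\};V)$. For $\Psi\in\mathcal X$ put

$$
W_\Psi(t)=\frac1{2\pi i}\oint e^{st}\Psi(s)\,ds,\qquad J_\eta\Psi=[\mathcal F,\eta]W_\Psi .
$$

Then $J_\eta\Psi\in\mathcal G$ is supported in $K_\eta$, and $J_\eta$ is bounded into $L^1(\mathbb R;H)$.

Let $f\in\mathcal G$ be supported in a compact interval $K$. Suppose that $K$ and $K_\eta$ are disjoint and lie in one good interval $I$. We claim that

$$
f\sim J_\eta\Psi,\qquad \Psi=Q^{-1}\mathcal Y^\sharp(\nu)\hat f .\tag{4.4}
$$

Take $\varepsilon<\operatorname{dist}(K,K_\eta\cup\partial I)$, and put

$$
W^\pm=[Q^{-1}\mathcal Y^\sharp(\nu)]^\pm f,\qquad U^\pm=[\mathcal U^\sharp(\nu)]^\pm f .
$$

Then $\mathcal FW^\pm=f+U^\pm$ and $\mathcal CW^\pm=0$. If $K_\eta$ lies to the right of $K$, Lemma 2.1(b) gives $W^+=W_\Psi$ near $K_\eta$. Hence

$$
\mathcal F\big((1-\eta)W^+\big)-(1-\eta)U^+=f-J_\eta\Psi .
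$$

If $K_\eta$ lies to the left, then $W^-=-W_\Psi$ near $K_\eta$, and $\mathcal F(\eta W^-)-\eta U^-=f-J_\eta\Psi$. In both cases all supports lie in $I$, which proves (4.4).

If $Q=1$, then $\Psi$ is entire and $W_\Psi=0$, so a partition of unity finishes the proof. From now on the covering property in (G2) holds.

Fix one step $\eta_*$ and write $J=J_{\eta_*}$. By connectedness, any compact subinterval of a good interval can be joined to $K_{\eta_*}$ by a finite chain of compact intervals in which consecutive members are disjoint and share a good interval. Use a partition of unity and apply (4.4) along such chains. For each compact $K\subset(0,T)$, this gives a linear map $\mathcal T_K$ into $\mathcal X$, bounded for the $L^1$ norm, with

$$
f\sim J\mathcal T_Kf\qquad(f\in\mathcal G,\ \operatorname{supp}f\subset K).\tag{4.5}
$$

**Step 3: Division by polynomials.** Let $\pi$ be a nonconstant polynomial. By (G2), we can partition $\Theta$ into finitely many measurable sets $\Theta_i$ with $I_i\times\Theta_i\subset\mathcal O$. Let $(e_j)$ be a basis of the solutions of $\pi(-\partial_t)e=0$. Choose scalar $\beta_{ij}\in G_\infty$, supported in $I_i$, with $\int\beta_{ij}e_k=\delta_{jk}$. For $f\in\mathcal G$ set

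$$
u=\sum_{i,j}\beta_{ij}1_{\Theta_i}\int e_jf\,dt .
$$

Then $\int e_j(f-u)\,dt=0$ for all $j$. So the causal solution $g$ of $\pi(\partial_t)g=f-u$ is supported in the convex hull of $\operatorname{supp}(f-u)$. Therefore

$$
f\sim\pi(\partial_t)g,\qquad g\in\mathcal G .\tag{4.6}
$$

For $f$ supported in a fixed compact set, $g$ is also supported in a fixed compact set, and $f\mapsto g$ is linear and bounded in $L^1$.

**Step 4: Finite codimension.** Let $\Psi\in\mathcal X$. Apply (4.6) to $J\Psi$ with $\pi=Q$. Split $g=\sum g_i$ by a fixed partition of unity subordinate to good intervals. For suitable steps $\eta_i$, (4.4) gives

$$
Q(\partial_t)g_i\sim J_{\eta_i}\big(\mathcal Y^\sharp(\nu)\hat g_i\big),
$$

where the symbols depend on $i$. Subtracting the entire function $A^{-1}\hat g_i$ from the argument does not change the right side. By (4.3), the argument then becomes

$$
\Psi_i=A^{-1}\big(\mathcal U^\sharp(\nu)-\nu\mathcal Y^\sharp(\nu)\big)\hat g_i .
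$$

The operator in front of $\hat g_i$ is compact from $H$ to $V$ and norm continuous on the circle. When $\Psi$ stays bounded, the $\hat g_i$ are bounded and equicontinuous there. By the Arzelà–Ascoli theorem, $\Psi\mapsto\Psi_i$ is compact on $\mathcal X$.

Applying (4.5) to each $J_{\eta_i}\Psi_i$, we obtain a compact operator $\mathcal R$ on $\mathcal X$ with $J\Psi\sim J\mathcal R\Psi$. Now $\mathcal G=J\mathcal X+\mathcal N$, and $J(I-\mathcal R)\mathcal X\subset\mathcal N$. Hence $\mathcal G/\mathcal N$ has finite dimension.

**Step 5: Conclusion.** We finish with a dual form of the eigenvalue argument of [5]. The operator $\partial_t$ acts on $\mathcal G/\mathcal N$. By (4.6), $\partial_t-s_0$ is onto this quotient for every $s_0\in\mathbb C$. So $\partial_t$ has no eigenvalue there, and the quotient is zero. ∎

### 4.4. Null controllability

Consider $H$-valued distributions $w$ supported in $[0,T]$ such that $y=Q(\partial_t)w\in L^2(\mathbb R;H)$ and $\mathcal Cy=0$ for $t>T-h$. Call a source $f$ *removable* if

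$$
\mathcal Fw-A_1y(\cdot-h)=f+u
$$

for such a $w$ and some $u\in L^2(\mathcal O)$, in the sense of $V'$-valued distributions. Removable sources form a vector space containing $\mathcal N$. We write $f\equiv g$ when $f-g$ is removable.

Suppose that

$$
\delta_0y_0+1_{(0,h)}A_1\phi(\cdot-h)\equiv0 .\tag{4.7}
$$

Taking Laplace transforms shows that the corresponding $y$ is the solution of (1.1). It also shows that $\widetilde M*y$ is a polynomial in $\partial_t$ applied to $w$. So the continuous functions $y$ and $\widetilde M*y$ vanish for $t\ge T$. It therefore suffices to prove (4.7).

**Lemma 4.7.** *Assume the hypotheses of Proposition 4.6. Let $\delta>0$, and let $\zeta\in G_r(\mathbb C^m)$ be supported in $[a,a']$ with $a\ge0$.*

*(a) If $a'+h+\delta<T$, then $\mathcal B\zeta\equiv\mathcal B\zeta_1$ for some $\zeta_1\in G_{r+\ell}$ supported in $[a+h,\ a'+h+\delta]$.*

*(b) If $h+\delta<T$, then $\delta_0y_0\equiv\mathcal B\zeta_1$ for some $\zeta_1\in G_0$ supported in $[h,h+\delta]$.*

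*(c) If $[a,a'+\delta]\times\omega\subset\mathcal O$ for a ball $\omega\Subset\Theta$ with $\operatorname{dist}(\omega,S)<r+\ell$, then $\mathcal B\zeta\equiv0$.*

*Proof.* Let $\eta$ be a cutoff equal to one before $a'+\delta/2$ and to zero after $a'+\delta$.

(a) Put $W=[Q^{-1}R(\nu)\mathcal B]^+\zeta$, so that $\mathcal FW=\mathcal B\zeta$. By Lemma 2.1(a), $W$ vanishes before $a$ and is analytic, with values in $V$, after $a'$. For $j\le\deg Q$, the same lemma and (2.1) give

$$
\partial_t^jW\in L^2_{\rm loc},\qquad \partial_t^j\mathcal CW\in G_{r+\ell}^{\rm loc}.
$$

Take $w=\eta W$. Then $z=\mathcal CQ(\partial_t)w$ belongs to $G_{r+\ell}$ and is supported in $[a,a'+\delta]\subset[0,T-h]$. Hence

$$
0\equiv\mathcal Fw-\mathcal Bz(\cdot-h)=\mathcal B\zeta+[\mathcal F,\eta]W-\mathcal Bz(\cdot-h).
$$

The commutator term belongs to $\mathcal G$, so it is removable by Proposition 4.6. Take $\zeta_1=z(\cdot-h)$.

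(b) Argue in the same way with $a=a'=0$ and $\hat W=Q^{-1}R(\nu)y_0$. For $j\le\deg Q$, the function $s^j\hat W$ is $O(1/|s|)$ in $H$, so $\partial_t^jW\in L^2_{\rm loc}(H)$.

(c) By (R2) and Lemma 4.3, there is a holomorphic $\mathcal V(s):\mathbb C^m\to L^2(\omega)$, defined for $|\arg s|\le3\pi/4$ and $|s|$ large, with

$$
\mathcal CR\mathcal V=I,\qquad\|\mathcal V\|\le Ce^{(r+\ell)\rho}.
$$

Put $\mathcal K=-\mathcal V\mathcal CR\mathcal B$. By (2.1), $\|\mathcal K\|\le Ce^{r\rho}$. Define

$$
U=[\mathcal K(\nu)]^+\zeta,\qquad W=[Q^{-1}R(\nu)(\mathcal B+\mathcal K(\nu))]^+\zeta .
$$

Both vanish before $a$ and are analytic after $a'$. The functions $U$ and $\partial_t^jW$, for $j\le\deg Q$, are locally square integrable. Moreover, $\mathcal CW=0$ and

$$
\mathcal F(\eta W)=\mathcal B\zeta+\eta U+[\mathcal F,\eta]W .
$$

Here $\eta U\in L^2(\mathcal O)$, and the last term is again removable. ∎

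**Theorem 4.8 (Sufficiency).** *Let the sensors be regular on $S$, and let Assumption 4.1 hold. Then (1.1) is controllable to rest in time $T$.*

*Proof.* By (G3), for each $t\in(0,h]$ there is $j\ge0$ with

$$
0<t+jh<T,\qquad L(t+jh)<(j+1)\ell .
$$

This also holds for $t=0$, by increasing by one the index found for $t=h$. Since $\mathcal O$ is open, there are $\gamma>0$ and a ball $\omega$ with

$$
[t+jh-\gamma,\ t+jh+\gamma]\times\omega\subset\mathcal O,\qquad\operatorname{dist}(\omega,S)<(j+1)\ell .
$$

Let $\zeta\in G_0$ be supported in $[t-\gamma/2,\,t+\gamma/2]\cap[0,\infty)$. Apply Lemma 4.7(a) $j$ times, and then Lemma 4.7(c) with $r=j\ell$, always with $\delta=\gamma/(2j+2)$. This gives $\mathcal B\zeta\equiv0$.

Finitely many of the intervals $(t-\gamma/2,t+\gamma/2)$ cover $[0,h+\delta']$ for some $\delta'>0$. Hence $\mathcal B\zeta\equiv0$ for every $\zeta\in L^2(0,h+\delta';\mathbb C^m)$. Together with Lemma 4.7(b), this proves (4.7). ∎

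### 4.5. Necessity of the cone condition

Let $L_*$ be the lower semicontinuous envelope of $L$ on $(0,T]$.

**Theorem 4.9 (Necessity).** *Let $T>h$ and let $A_1$ be nondegenerate. Suppose that, for all initial data, some control gives $A_1y=0$ on $(T-h,T)$. Then the set*

$$
\{t\in(0,T]:L_*(t)\le\ell\lceil t/h\rceil\}
$$

*meets every residue class modulo $h$.*

*Proof.* Suppose not. Then there is $t_1\in(0,h]$ such that the times $t_k=t_1+(k-1)h$, $k\ge1$, satisfy $L_*(t_k)>k\ell$ whenever $t_k\le T$. By lower semicontinuity, we may decrease $t_1$ slightly so that $t_1<h$ and no $t_k$ equals $T$. Let $K$ be the index with $t_K\in(T-h,T)$. Choose $\delta>0$ such that

$$
L(t)\ge k\ell+\delta\qquad\text{for }|t-t_k|\le\delta,\quad k\le K,
$$

and put $r=K\ell+\delta$.

**Step 1: Forced regularity.** Fix $v\in H$, and take $y_0=0$ and $\phi=1_{(t_1-h,0)}v$. Let $u$ be a control that gives $A_1y=0$ on $(T-h,T)$. Put $g=1_{(t_1,h)}A_1v$ and $\Phi(s)=A_1R(\nu(s))$. The Laplace transform of (1.1) gives

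$$
A_1y=\sum_{j\ge1}\big([\Phi^j]^+(g+u)\big)(\cdot-(j-1)h)\qquad(t>0).
$$

Near $t_K$, the left side vanishes, and so do the terms with $j>K$. For $j\le K$, the $j$th term involves $[\Phi^j]^+(g+u)$ near $t_k$, where $k=K-j+1$.

Split $u$ into its parts before, during and after $[t_k-\delta,t_k+\delta]$. By Lemma 2.1(a), near $t_k$ the first part contributes an analytic function and the last contributes zero. The middle part is supported at distance at least $k\ell+\delta$ from $S$. On such functions, (2.1) bounds $\Phi^j$ by

$$
Ce^{-((j-1)\ell+k\ell+\delta)\rho}=Ce^{-r\rho}.
$$

So the middle part contributes an element of $G_r^{\rm loc}$.

For $j<K$ we have $t_k>h$, so $[\Phi^j]^+g$ is analytic near $t_k$. The only remaining term is $[\Phi^K]^+g$. It must therefore be locally in $G_r$ near $t_1$.

**Step 2: Contradiction.** Let $\varphi=([\Phi^K]^+g)(\cdot+t_1)$, which is supported in $[0,\infty)$. Take a cutoff $\eta$, equal to one near $0$, with $\eta\varphi\in G_r$. Writing $\eta\varphi$ as its product with a larger cutoff and using the Cauchy–Schwarz inequality, we find that $e^{r\sqrt s}\widehat{\eta\varphi}(s)$ is bounded on $i\mathbb R$. By the Phragmén–Lindelöf principle, it is bounded for $\operatorname{Re}s\ge0$.

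The transform of $(1-\eta)\varphi$ decays exponentially as $s\to+\infty$. Hence

$$
\hat\varphi(s)=\frac{1-e^{-s(h-t_1)}}s\,\Phi(s)^KA_1v=O(e^{-r\sqrt s})\qquad(s\to+\infty).
$$

Since $v$ is arbitrary, $\Phi(s)^K=O(se^{-r\sqrt s})$ on the finite-dimensional range of $A_1$. This bounds the eigenvalues of $\Phi(s)$, so

$$
\operatorname{tr}\Phi(s)=O\big(se^{-(\ell+\delta/K)\sqrt s}\big).
$$

As $\nu(s)=s+O(1/s)$ takes all large real values, this contradicts nondegeneracy. ∎

**Remark 4.10.** If $M\ne0$, controllability to rest also requires $\bigcup_t\omega(t)$ to be dense in $\Theta$. Indeed, suppose that $\phi=0$ and that $y$ comes to rest. Then $\hat y$ is entire and

$$
(s+A-e^{-sh}A_1)\hat y-\hat M\hat y=y_0+\hat u .
$$

So $\hat M\hat y$ has only removable singularities, and $\hat y(s_0)=0$ at a pole $s_0$ of $\hat M$. Off the poles, $\hat y$ is holomorphic with values in $V$. Cauchy's formula then gives $y_0+\hat u(s_0)=-(\hat M\hat y)(s_0)\in V$. Thus $y_0$ is of class $H^2$ on any ball that is never visited.

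## 5. Minimal Time and Examples

### 5.1. Fixed control regions

Let $M=\widetilde M=0$, let $\omega\subset\Theta$ be a fixed nonempty open set, and put $L=\operatorname{dist}(\omega,S)$. Let $T^*$ be the infimum of the times in which (1.1) is controllable to rest.

**Corollary 5.1.** *Let the sensors be regular and $A_1$ nondegenerate, as in Proposition 4.5. If $\ell>0$, then*

$$
h\lceil L/\ell\rceil\le T^*\le h\big(\lfloor L/\ell\rfloor+1\big).
$$

*In particular, $T^*=h\lceil L/\ell\rceil$ when $L/\ell\notin\mathbb Z$. If $\ell=0<L$, then $T^*=\infty$. The lower bounds require only nondegeneracy.*

*Proof.* Let $\ell>0$. The set in (G3) is $(h\lfloor L/\ell\rfloor,T)$, which meets every class when its length exceeds $h$. For $L>0$, the set in Theorem 4.9 is $(h(\lceil L/\ell\rceil-1),T]$, which meets every class only if its length is at least $h$. If $\ell=0<L$, the latter set is empty. ∎

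For example, let $\Theta$ be convex and $A_1y=b\int_\Theta cy$, where $b,c\ge0$ are nonzero and compactly supported. Suppose that $\operatorname{supp}c$ misses $\overline\omega$ and does not disconnect $\Theta$. By Theorem 3.1, Proposition 4.5(b) and Theorem 4.9, $T^*$ is finite if and only if the supports of $b$ and $c$ are disjoint.

### 5.2. The direction of motion matters

Let $\Theta$ be the unit ball, $T=1$ and $h=0.1$, and let $M,\widetilde M$ be any real exponential polynomials. Let $S\subset\Theta$ be a nonspherical ellipsoid, symmetric about the $x_1$-axis, on which $x_1$ ranges over $[0.9,0.92]$. Take $A_1y=b\int_Sy$, where $b\ge0$ has compact support at distance $\ell=0.05$ from $S$.

The slab $\omega(t)=\{x\in\Theta:|x_1-(2t-1)|<0.02\}$ satisfies (G1) and (G2). On $(0.8,1)$ we have

$$
L(t)\le0.28<0.45\le\ell\lceil t/h\rceil .
$$

So the system is controllable to rest, although the slab meets $S$ only for a time $0.03<h$.

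For the reversed motion, $L_*(kh)=0.2k-0.12>k\ell$ for $1\le k\le10$. By Theorem 4.9, the same slabs, traversed in the opposite order, do not control the system.

### 5.3. Finite rank is needed

Let $M=\widetilde M=0$, and let $\overline\omega,S,D$ be disjoint closed balls in $\Theta$. Let $E_j\subset D$ be disjoint nonspherical ellipsoids that shrink to a point outside all of them. Let $(c_j)$ be a real orthonormal basis of $L^2(S)$. Then

$$
A_1y=\sum_j\langle y,c_j\rangle1_{E_j}
$$

is a Hilbert–Schmidt operator with $\ell>0$.

Suppose that $y$ comes to rest and vanishes on $S$ for $t>t_0\ge0$. This is true for $t_0=T-h$. By spatial analyticity, $y$ vanishes for $t>t_0$ outside the closure of $\omega\cup\bigcup E_j$. Test the equation with $e^{-st}\psi$, where $\psi$ is the function attached to $E_j$ in Lemma 4.4, with support close to $E_j$. This gives

$$
\Big|\int_{t_0}^Te^{-s(t-t_0)}\langle y(t-h),c_j\rangle\,dt\Big|\le C_je^{C_j\sqrt{|s|}}\qquad(s\in\mathbb C).
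$$

By the Paley–Wiener theorem, the integrand vanishes. So $y=0$ on $S$ for $t>t_0-h$. Repeating the argument gives $\phi=0$ on $S$. Hence this system is not controllable to rest from $\omega$ in any time.

## 6. Conclusion

For a finite-rank delay, the separation between sensors and actuators governs control from a distance. Without memory, and under a connectedness condition, any positive separation makes a fixed region sufficient in finite time. In convex domains and for almost every operator, the cone condition describes the admissible motions up to its equality case. This remains true with exponential-polynomial memory when the region covers the domain.

We have not decided the equality case, which includes $L/\ell\in\mathbb Z$. The exact time for nonregular sensors, and the generic time in nonconvex domains, also remain open.

## References

1. G. Alessandrini, L. Rondi, E. Rosset, S. Vessella, The stability for the Cauchy problem for elliptic equations, *Inverse Problems* 25 (2009), 123004.
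2. F. Ammar Khodja, A. Benabdallah, M. González-Burgos, L. de Teresa, Minimal time for the null controllability of parabolic systems: the effect of the condensation index of complex sequences, *J. Funct. Anal.* 267 (2014).
3. F. Ammar Khodja, C. Bouzidi, C. Dupaix, L. Maniar, Null controllability of retarded parabolic equations, *Math. Control Relat. Fields* 4 (2014), 1–15.
4. J. A. Bárcena-Petisco, E. Zuazua, Tracking controllability for the heat equation, arXiv:2310.00314.
5. C. Bardos, G. Lebeau, J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, *SIAM J. Control Optim.* 30 (1992), 1024–1065.
6. K. Beauchard, A. Koenig, K. Le Balc'h, Null-controllability of linear parabolic-transport systems, *J. Éc. polytech. Math.* 7 (2020).
7. F. W. Chaves-Silva, L. Rosier, E. Zuazua, Null controllability of a system of viscoelasticity with a moving control, *J. Math. Pures Appl.* 101 (2014), 198–222.
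8. F. W. Chaves-Silva, X. Zhang, E. Zuazua, Controllability of evolution equations with memory, *SIAM J. Control Optim.* 55 (2017), 2437–2459.
9. J. Cheeger, M. Gromov, M. Taylor, Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds, *J. Differential Geom.* 17 (1982), 15–53.
10. L. Davron, P. Lissy, Exact output tracking for the one-dimensional heat equation and applications to the interpolation problem in Gevrey classes of order 2, arXiv:2511.07326.
11. P. A. Fuhrmann, On the corona theorem and its application to spectral problems in Hilbert space, *Trans. Amer. Math. Soc.* 132 (1968), 55–66.
12. A. V. Fursikov, O. Yu. Imanuvilov, *Controllability of Evolution Equations*, Seoul National University, 1996.
13. S. Guerrero, O. Yu. Imanuvilov, Remarks on non controllability of the heat equation with memory, *ESAIM Control Optim. Calc. Var.* 19 (2013), 288–300.
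14. L. Hörmander, Generators for some rings of analytic functions, *Bull. Amer. Math. Soc.* 73 (1967), 943–949.
15. L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed., North-Holland, 1990.
16. B. R. Hunt, T. Sauer, J. A. Yorke, Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces, *Bull. Amer. Math. Soc.* 27 (1992), 217–238.
17. D. P. Jha, R. K. George, Observability and null controllability for parabolic systems with delay and memory, arXiv:2506.22221.
18. D. P. Jha, R. K. George, Memory-type null controllability of parabolic equations with moving controls: a geometric characterization, arXiv:2512.13626.
19. B. Laroche, P. Martin, P. Rouchon, Motion planning for the heat equation, *Int. J. Robust Nonlinear Control* 10 (2000), 629–643.
20. G. Lebeau, L. Robbiano, Contrôle exact de l'équation de la chaleur, *Comm. Partial Differential Equations* 20 (1995), 335–356.
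21. H. Lhachemi, C. Prieur, E. Trélat, Controllability of wave-heat and heat-wave cascades, arXiv:2601.18212.
22. G. Wang, H. Yu, Y. Zhang, Periodic propagation of singularities for heat equations with time delay, arXiv:2502.19262.
23. G. Wang, Y. Zhang, E. Zuazua, Observability for heat equations with time-dependent analytic memory, *Arch. Ration. Mech. Anal.* 248 (2024), 115.
24. Y. Yamamoto, Reachability of a class of infinite-dimensional linear systems: an external approach with applications to general neutral systems, *SIAM J. Control Optim.* 27 (1989), 217–234.
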